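\documentclass{article}
\usepackage[a4paper,left=3cm,right=3cm,top=3.5cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lsp}{L_{\rm sp}}
\newcommand{\Lcvx}{L_{\rm cvx}}
\newcommand{\LB}{L_{\rm Bayes}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learned sparsity-promoting regularizers are asymptotically\\
Bayes optimal for severely ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alberti, De Vito, Helin, Lassas, Ratti and Santacesaria proposed to learn the synthesis operator $B$ of $\ell^1$ regularization, and compared the learned operator with the best one in a given class. We compare the best operator with the best of all reconstruction methods, the posterior mean. For severely ill-posed problems with Gaussian noise, and bounded priors with a logarithmic Bayes rate, we prove that the ratio of the two mean squared errors tends to one. The prior need not be sparse or log-concave. We only ask that the amplitude of the signal carry no information on its shape, and this is not needed for general convex regularizers. An operator attaining the limit is given by a closed formula in terms of ground truths alone, with a sample size that is optimal on the exponential scale. We also find the exact order of the worst-case loss over a range of noise levels, with a lower bound valid for all convex regularizers. It yields a sharp threshold for Bayes optimality at noise level $\sigma$, located at risks of size $\exp(-\sqrt{\log(1/\sigma)})$.
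\end{abstract}

\section{Problem formulation and main contributions}\label{sec:intro}

Let $A\colon X\to Y$ be a bounded linear operator between real separable Hilbert spaces, and suppose that a random signal $x$ has to be recovered from $Ax+\varepsilon$. We work in the framework of \cite{source}, with Gaussian noise. The following assumption is in force throughout.

\begin{assumption}\label{ass:model}
We have $\|x\|\le Q$ almost surely. The noise $\varepsilon$ is centered, Gaussian and independent of $x$, with covariance $\sigma^2\Sigma$. The operator $\Sigma$ is injective and trace class, $\operatorname{Im}A\subset\operatorname{Im}\Sigma$, and $\Sigma^{-1}A$ is compact.
\end{assumption}

The operator $T=\Sigma^{-1/2}A$ is then Hilbert--Schmidt, and the problem is equivalent to
\begin{equation}\label{eq:model}
y=Tx+\sigma\xi ,
\end{equation}
where $\xi$ is white noise on $Y$. Given a synthesis operator $B\colon\ell^2\to X$, the reconstruction studied in \cite{source} and its expected loss are
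\begin{equation}\label{eq:lasso}
\begin{gathered}
R_B(y)=B\hat u,\qquad
\hat u\in\operatorname*{arg\,min}_{u\in\ell^2}\Big\{\frac12\|TBu\|^2-\ip{y}{TBu}+\sigma^2\|u\|_{\ell^1}\Big\},\\
L(B)=\E\|R_B(y)-x\|^2 .
\end{gathered}
\end{equation}
If there are several minimizers, $L(B)$ is computed with the worst one. We compare three quantities.
\begin{itemize}
\item $\Lsp(\sigma)$ is the infimum of $L(B)$ over the operators $B$ with finitely many nonzero columns.
\item $\Lcvx(\sigma)$ is the infimum of $\E\|R(y)-x\|^2$ over all \emph{convex methods}. These are the measurable maps $R$ for which there is a proper convex $f\colon X\to(-\infty,+\infty]$ such that $R(y)$ almost surely minimizes $v\mapsto\frac12\|Tv\|^2-\ip{y}{Tv}+f(v)$.
\item $\LB(\sigma)$ is the infimum over all measurable maps $R$. It is attained by the posterior mean, and it is nondecreasing in $\sigma$.
\end{itemize}
Clearly $\LB\le\Lcvx\le\Lsp\le Q^2$. In \cite{source}, $AB$ is required to be finite basis injective. If $T$ has infinite rank, the infimum of $L(B)$ over such operators lies between $\Lcvx$ and $\Lsp$ (Appendix~\ref{app:FBI}), so our bounds on these two quantities apply to it.

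The penalty in \eqref{eq:lasso} is even and homogeneous, which prevents a comparison with $\LB$ for completely arbitrary priors. For instance, let $T(x_1,x_2)=x_1$ and let $x$ be uniform on $\{(1,1),(-1,1)\}$. Since $R_B$ is odd, $\Lsp(\sigma)\ge1$, whereas $\LB(\sigma)\to0$. The next assumption excludes priors in which the sign or the size of the signal predicts its shape. It is never needed for $\Lcvx$.

\begin{assumption}\label{ass:amp}
There are a continuous seminorm $\nu$ on $Y$ and $a_0>0$ such that:
\begin{enumerate}
\item[(i)] the amplitude $a=\nu(Tx)$ belongs to $[a_0,1]$ almost surely;
\item[(ii)] the shape $v=x/a$ is independent of $a$, and either $v$ and $-v$ have the same law, or $\ip{Tv}{w}\ge1$ almost surely for some $w\in Y$.
\end{enumerate}
\end{assumption}

This holds, for example, whenever some linear functional of $Tx$ is a nonzero constant, as for blurred probability densities or blurred images of fixed mean intensity.

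Let $\cN(\sigma)$ be the least number of balls of radius $\sigma$ that cover the support of $Tx$, and put
\[
H(\sigma)=1+\log\cN(\sigma).
\]
Let $s_1\ge s_2\ge\dots$ be the singular values of $T$, with right singular vectors $e_1,e_2,\dots$, and let $d(\sigma)=1+\#\{j:Qs_j>\sigma/2\}$. For every prior and every $\sigma\le1$, a volume estimate gives
\begin{equation}\label{eq:entropy}
H(\sigma)\le C\,d(\sigma)\log(e/\sigma).
\end{equation}
We call the problem \emph{severely ill-posed} if $s_j$ decays faster than every power of $j$. Then $H(\sigma)=\sigma^{-o(1)}$ for every prior. If $s_j\le Ce^{-cj^q}$ for some $q>0$, as in Gaussian deblurring or the backward heat equation, $H(\sigma)$ is at most a power of $\log(e/\sigma)$. The same holds for an arbitrary $T$ if the support of $Tx$ has finite upper box dimension.

\subsection*{Motivation}

Let $B^\star$ minimize $L$ over a compact class, and let $\widehat B$ be the solution of the empirical bilevel problem of \cite{source}. Then
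\[
L(\widehat B)-\LB=\big(L(\widehat B)-L(B^\star)\big)+\big(L(B^\star)-\LB\big).
\]
The first term is estimated in \cite{source}, and it vanishes as the training set grows. The second term is not reduced by more data. It measures what is lost by using $\ell^1$ regularization instead of an unconstrained reconstruction map.

For a quadratic penalty this loss is understood: the optimal regularizer is explicit, it can be learned from ground truths alone, and it yields the best affine estimator \cite{tikhonov}. The authors of \cite{source} observe that, for the $\ell^1$ penalty, they have neither a formula for the optimal operator nor an unsupervised strategy. We obtain asymptotic versions of all three statements, with the best affine estimator replaced by the best of all estimators.

\subsection*{Main contribution of this paper}

\begin{enumerate}
\item \emph{Bayes optimality} (Theorem~\ref{thm:opt}). Suppose that the problem is severely ill-posed, that Assumption~\ref{ass:amp} holds, and that $\LB(\sigma)\sim c(\log\frac1\sigma)^{-p}$, the usual rate for signals of finite smoothness. Then
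\[
\lim_{\sigma\to0}\frac{\Lsp(\sigma)}{\LB(\sigma)}=1 .
\]
Thus the distance between a suitable $R_B(y)$ and the posterior mean is negligible in comparison with the error of either. If both $\log H(\sigma)$ and $\log(1/\LB(\sigma))$ are $o(\sqrt{\log(1/\sigma)})$, the limit holds along a set of noise levels of logarithmic density one, with no regularity assumption on $\LB$. In the condition on $\LB$, $o$ cannot be replaced by $O$ (Theorem~\ref{thm:lower}).

\item \emph{An explicit unsupervised operator} (Theorem~\ref{thm:learn}). The limit is attained by an operator that is written down directly from $T$, $\sigma$ and a sample of ground truths. For exponentially decaying singular values, the logarithms of its rank and of the sample size are asymptotically optimal in the worst case (Proposition~\ref{prop:size}).

\item \emph{The exact order of the approximation error} (Theorems~\ref{thm:cumul} and~\ref{thm:lower}). For $\ell\ge1$ and a tolerance $0<\eta\le\frac12$, put
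\begin{equation}\label{eq:I}
\mathcal I_{\rm sp}(\ell,\eta)=\int_{e^{-\ell}}^1\log\frac{\Lsp(\sigma)+\eta}{\LB(\sigma)+\eta}\,\frac{d\sigma}{\sigma},
\end{equation}
and define $\mathcal I_{\rm cvx}$ in the same way. If $s_j\asymp e^{-cj^q}$, the largest value of either quantity over the priors satisfying Assumption~\ref{ass:amp} (with suitable fixed constants) is of order
\[
\log\frac1\eta\,\cdot\,\log\frac\ell\eta ,
\]
uniformly for large $\ell$ and $e^{-c'\ell}\le\eta\le\frac12$. For $\eta=\frac12$ this says that the worst-case average of $\Lsp-\LB$ over these noise levels is of order $(\log\ell)/\ell$.
\end{enumerate}

Our operators are highly redundant, and they depend on $A$ and on $\sigma$. The results describe what the method can achieve, and make no claim of computational efficiency.

\subsection*{Comparison with existing literature}

The closest works are \cite{source,tikhonov}. The estimates in \cite{source}, like those in \cite{ratti}, concern the sample error within a fixed class. Rates for $\ell^1$ regularization in a given dictionary, under sparsity assumptions, are proved in \cite{pensky,rastogi}. Optimal regularizers for a data distribution are studied in \cite{leong,metya}, and for a low-dimensional model in \cite{traonmilin}, with criteria other than the mean squared error. Our lower bounds apply in particular to the learned convex regularizers of \cite{mukherjee}.

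The posterior mean solves a penalized least squares problem, but with a penalty that is in general not convex \cite{gribonval,machart} and that must change with the noise level \cite{liu}. For random designs in the proportional regime, \cite{celentano,tan} exhibit a gap between convex and Bayesian estimation, which disappears only under a log-concavity condition. We show that in severely ill-posed problems the gap is of lower order without any such condition. To our knowledge, neither this fact nor the order of \eqref{eq:I} was known.

Several ideas in the construction have precedents. The dominance of the bias in severely ill-posed problems is classical, see \cite{butucea}. Predicting the invisible part of a signal from its visible part is the principle of the network methods in \cite{schwab,bubba}. Normalized training signals serve as an $\ell^1$ dictionary in \cite{wright}. Arbitrary continuous maps are realized by parametric convex programs in \cite{baes}, where the whole program can be designed. Here the data fidelity is prescribed, and the noise acts on the part to be predicted as well.

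\medskip
In Sections~\ref{sec:det} and~\ref{sec:stat}, the positive constants $c,C,\alpha_0$ depend only on $\|T\|$, $Q$, $\nu$, $a_0$ and $w$. In Section~\ref{sec:lower} constants depend only on $T$.

\section{Theoretical results on the deterministic problem}\label{sec:det}

In this section we construct an operator $B$ for which \eqref{eq:lasso} recovers the well-measured part of the signal, and fills in the rest according to a prescribed Lipschitz map.

Fix $0<\alpha\le\alpha_0$, with $\alpha_0$ small enough, and suppose that $\sigma\le\alpha^7$. We use three scales,
\begin{equation}\label{eq:scales}
\delta=\sigma\alpha^{-1},\qquad \kappa=\sigma\alpha^{-3},\qquad \tau=\sigma\alpha^{-6}.
\end{equation}
Note that $\delta\le\alpha^6$, $\kappa\le\alpha^4$ and $\tau\le\alpha$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_j:s_j>\kappa\}$ and let $P^\perp=\operatorname{Id}-P$. The ranges of $TP$ and $TP^\perp$ are orthogonal, and
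\begin{equation}\label{eq:split}
\|Pv\|\le\|TPv\|/\kappa,\qquad \|TP^\perp v\|\le\kappa\|v\|,\qquad v\in X.
\end{equation}

A \emph{shape} is a vector $v$ with $\nu(Tv)=1$ and $\|v\|\le Q/a_0$. Let $v_1,\dots,v_m$ be shapes, and put $v_{-j}=-v_j$ and $J=\{\pm1,\dots,\pm m\}$. Let $F\colon Y\to X$ be an odd map such that
\begin{equation}\label{eq:F}
\|F(z)\|\le\frac{Q}{a_0},\qquad \|F(z)-F(z')\|\le\frac{Q}{a_0}\,\frac{\|z-z'\|}{\tau}.
\end{equation}
For $j\in J$ let $n_j=\|TPv_j\|$. By \eqref{eq:split} and $\nu(Tv_j)=1$, we have $c\le n_j\le C$. Define the \emph{heads}, their images, and the \emph{tails} by
\[
h_j=\frac{Pv_j}{n_j},\qquad \theta_j=Th_j,\qquad t_j=\frac{P^\perp F(Tv_j)}{n_j}.
\]
Thus $\|\theta_j\|=1$, $\|h_j\|+\|t_j\|\le C$ and $\|Tt_j\|\le C\kappa$. The operator $B$ has one nonzero column for every combination of a head and a tail:
\begin{equation}\label{eq:B}
b_{jk}=\frac{\sigma^2}{\alpha+\delta\|\theta_j-\theta_k\|}\,(h_j+t_k),\qquad (j,k)\in J^2 .
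\end{equation}
The weight $\alpha$ forces the active heads to point in the direction of the data. The weight $\delta\|\theta_j-\theta_k\|$ is large enough to tie the tails to the heads. It is also small enough that fitting the tails to the data cannot displace the heads.

\begin{thm}\label{thm:det}
Let $x=av$, where $a\in[a_0,1]$ and $v$ is a shape, and let $y=Tx+\sigma\xi$. Suppose that
\begin{equation}\label{eq:noise}
|\ip{\xi}{g}|\le4\|g\|/\alpha\quad\text{for all }g\in\mathcal G=\{\theta_j,\ \theta_j-\theta_k,\ Tt_k:\ j,k\in J\}.
\end{equation}
Then every reconstruction in \eqref{eq:lasso} satisfies $\|R_B(y)\|\le C/\alpha$. If moreover $\|Tv-Tv_o\|\le\delta$ for some $o\in J$, then
\begin{equation}\label{eq:det}
\big\|R_B(y)-Px-aP^\perp F(Tv)\big\|\le C\alpha .
\end{equation}
\end{thm}

\subsection{Preliminary estimates}

\begin{lemma}\label{lem:tails}
For all $j,k\in J$ we have $\|t_j-t_k\|\le C(\|\theta_j-\theta_k\|+\kappa)/\tau$.
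\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\|Tv_j-n_j\theta_j\|\le C\kappa$. Applying $\nu$ gives $|n_j^{-1}-\nu(\theta_j)|\le C\kappa$. Hence $|n_j-n_k|$, and then also $\|Tv_j-Tv_k\|$, are at most $C(\|\theta_j-\theta_k\|+\kappa)$. The claim follows from \eqref{eq:F} and $\tau\le1$.
\end{proof}

Since $b_{-j,-k}=-b_{jk}$, a negative coefficient can be transferred to the opposite column without increasing the functional in \eqref{eq:lasso}. After rescaling the coefficients, every reconstruction therefore has the form $\hat x=\sum c_{jk}(h_j+t_k)$, where $\mathbf c=(c_{jk})$ minimizes
\[
\Phi(\mathbf c)=\frac12\|T\hat x\|^2-\ip{y}{T\hat x}+\alpha S+\delta D,
\qquad S=\sum c_{jk},\quad D=\sum c_{jk}\|\theta_j-\theta_k\|,
\]
over nonnegative families. Let $\Pi$ be the projection onto the span of the vectors $\theta_j$ and $Tt_k$, which has dimension at most $2m$. From $\Phi(\mathbf c)\le\Phi(0)=0$ we obtain, for every realization of the noise,
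\begin{equation}\label{eq:crude}
\|\hat x\|\le CS\le C\|\Pi y\|^2/\alpha .
\end{equation}
Under \eqref{eq:noise} we have $\sigma|\ip{\xi}{T\hat x}|\le C\delta S$. Then $\Phi(\mathbf c)\le0$ gives $(\alpha-C\delta)S\le\frac12\|Tx\|^2$, which proves the first claim of Theorem~\ref{thm:det}.

\subsection{Localization of the minimizers}

\begin{proof}[Proof of \eqref{eq:det}]
Put $r=an_o$, so that $c\le r\le C$ and $\|TPx-r\theta_o\|\le\delta$. The linear functional
$\zeta(g)=\ip{TPx-r\theta_o+\sigma\xi}{g}$
satisfies $|\zeta(g)|\le5\delta\|g\|$ on $\mathcal G$. In particular
\[
\alpha':=\alpha-\zeta(\theta_o)\in[\alpha/2,2\alpha],\qquad r':=r-\alpha'\in[c,C].
\]
For a nonnegative family $\mathbf c$, write
\[
z=\sum c_{jk}\theta_j,\qquad D_i=\sum c_{jk}\|\theta_j-\theta_o\|^i\quad(i=1,2).
\]
Since the $\theta_j$ are unit vectors,
\begin{equation}\label{eq:basic}
S=\ip{z}{\theta_o}+\tfrac12D_2,\qquad |\zeta(z-S\theta_o)|\le5\delta D_1,\qquad D_1^2\le SD_2 .
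\end{equation}
The images of the heads are orthogonal to those of the tails. Therefore
\begin{equation}\label{eq:Phi}
\Phi(\mathbf c)=\tfrac12\|z\|^2-r\ip{z}{\theta_o}-\zeta(z-S\theta_o)+\alpha'S+\delta D+\Psi,
\end{equation}
where $\Psi=\frac12\|\sum c_{jk}Tt_k\|^2-\sum c_{jk}\ip{y}{Tt_k}$. By \eqref{eq:split} and \eqref{eq:noise},
\begin{equation}\label{eq:tailfit}
|\ip{y}{Tt_k}|\le(\|TP^\perp x\|+4\delta)\|Tt_k\|\le C\kappa^2 .
\end{equation}
From now on $\mathbf c$ is a minimizer.

\emph{Step 1: the total mass and the tails.} By the first identity in \eqref{eq:basic},
\[
\Phi(\mathbf c)=\tfrac12\|z-r'\theta_o\|^2-\tfrac12r'^2+\tfrac{\alpha'}2D_2-\zeta(z-S\theta_o)+\delta D+\Psi .
\]
Here $\Psi\ge-C\kappa^2S$ by \eqref{eq:tailfit}. Moreover $5\delta D_1\le\frac\alpha8D_2+50\delta^2S/\alpha$, and $\delta^2/\alpha\le\kappa^2$. At the family whose only nonzero entry is $c_{oo}=r'$, the value of $\Phi$ is at most $-\frac12r'^2+C\kappa^2$. Hence
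\[
\tfrac12\|z-r'\theta_o\|^2+\tfrac\alpha8D_2+\delta D\le C\kappa^2(1+S).
\]
It follows that $|S-r'|\le\|z-r'\theta_o\|+\frac12D_2\le C\kappa(1+S)$. Since $\kappa\le\alpha^4$, we obtain
\begin{equation}\label{eq:step1}
S\le C,\qquad \alpha/4\le r-S\le3\alpha,\qquad D\le C\kappa^2/\delta=C\alpha\tau .
\end{equation}

\emph{Step 2: the heads.} Let $\tilde{\mathbf c}$ be obtained by replacing every head by $h_o$. That is, $\tilde c_{ok}=\sum_jc_{jk}$, and all other entries vanish. This leaves $S$ and $\Psi$ unchanged, replaces $z$ by $S\theta_o$, and increases $D$ by at most $D_1$. By \eqref{eq:Phi} and \eqref{eq:basic},
\[
0\ge\Phi(\mathbf c)-\Phi(\tilde{\mathbf c})
\ge\tfrac12\|z-S\theta_o\|^2+\tfrac12(r-S)D_2-6\delta D_1 .
\]
Thus $D_2\le48\,\delta D_1/\alpha$ by \eqref{eq:step1}. Together with $D_1^2\le SD_2$, this gives
\begin{equation}\label{eq:step2}
D_1\le C\delta/\alpha=C\alpha\kappa .
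\end{equation}

\emph{Step 3.} We have
\[
\hat x-r(h_o+t_o)=(S-r)(h_o+t_o)+\sum c_{jk}(h_j-h_o)+\sum c_{jk}(t_k-t_o).
\]
By \eqref{eq:split}, Lemma~\ref{lem:tails}, \eqref{eq:step1} and \eqref{eq:step2}, the norm of this vector is at most
\[
C\alpha+\frac{D_1}{\kappa}+C\,\frac{D+D_1+\kappa S}{\tau}\le C\alpha .
\]
Finally, $r(h_o+t_o)=aPv_o+aP^\perp F(Tv_o)$. Its distance from $Px+aP^\perp F(Tv)$ is at most $\delta/\kappa+C\delta/\tau\le C\alpha$.
\end{proof}

\section{Statistical learning and Bayes optimality}\label{sec:stat}

Suppose that Assumption~\ref{ass:amp}(i) holds, and let $x_j=a_jv_j$, $j=1,\dots,m$, be independent copies of $x=av$. Put $a_{-j}=a_j$ and
\begin{equation}\label{eq:Fhat}
\widehat M(y)=\frac{\sum_{j\in J}a_j^2\exp\big(\tau^{-2}(\ip{y}{Tv_j}-\frac12\|Tv_j\|^2)\big)\,v_j}
{\sum_{j\in J}a_j^2\exp\big(\tau^{-2}(\ip{y}{Tv_j}-\frac12\|Tv_j\|^2)\big)},
\qquad F(z)=\E_\xi\widehat M(z+\tau\xi).
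\end{equation}
The map $F$ is odd. It satisfies \eqref{eq:F}, because the total variation distance between the laws of $z+\tau\xi$ and $z'+\tau\xi$ is at most $\|z-z'\|/(2\tau)$. We denote by $B_m$ the operator \eqref{eq:B} built from these shapes and this $F$. Each of its columns joins the visible part of one training signal to a weighted average of the invisible parts of the training signals.

\begin{thm}\label{thm:learn}
Let Assumption~\ref{ass:amp}(i) hold, let $\sigma^{1/7}\le\alpha\le\alpha_0$ and $\tau=\sigma\alpha^{-6}$, and suppose that
$\alpha^{-3}\cN(\sigma)\le m\le\exp(\alpha^{-2})$. Then
\begin{equation}\label{eq:learn1}
\E L(B_m)\le\inf_{M\text{ odd}}\E\|aM(Tv+\tau\xi)-x\|^2+C\alpha ,
\end{equation}
where the infimum is over odd measurable maps. If Assumption~\ref{ass:amp}(ii) also holds, then
\begin{equation}\label{eq:learn2}
\E L(B_m)\le\LB(\tau)+C\alpha .
\end{equation}
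\end{thm}

The upper bound on $m$ is no restriction, since samples can be discarded.

\begin{proof}
Partition the support of $Tx$ into $N=\cN(\sigma)$ Borel cells of diameter at most $2\sigma$, with probabilities $\pi_1,\dots,\pi_N$. If $Tx$ and $Tx'$ lie in the same cell, the corresponding amplitudes and shapes satisfy
\begin{equation}\label{eq:cell}
|a-a'|+\|Tv-Tv'\|\le C\sigma\le\delta .
\end{equation}

\emph{Step 1: reduction to the loss of $F$.} The set $\mathcal G$ has at most $8m^2$ elements. Given the sample and $x$, condition \eqref{eq:noise} therefore fails with probability at most $16m^2e^{-8/\alpha^2}$. We have $\E_\xi\|\Pi y\|^8\le Cm^4$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, this event contributes at most $C\alpha^{-2}m^3e^{-4/\alpha^2}\le C\alpha$ to $\E L(B_m)$.

The probability that the cell of $Tx$ contains none of $Tx_1,\dots,Tx_m$ is $\sum_i\pi_i(1-\pi_i)^m\le N/m\le\alpha^3$. When this happens and \eqref{eq:noise} holds, the squared error is at most $C\alpha^{-2}$ by Theorem~\ref{thm:det}. The contribution is again at most $C\alpha$.

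In the remaining case \eqref{eq:det} applies, by \eqref{eq:cell}. It says that $R_{B_m}(y)-x$ is within $C\alpha$ of the bounded vector $P^\perp(aF(Tv)-x)$. Consequently
\begin{equation}\label{eq:red}
\E L(B_m)\le\E\|aF(Tv)-x\|^2+C\alpha .
\end{equation}

\emph{Step 2: passage to the training set.} By \eqref{eq:cell} and \eqref{eq:F}, on the $i$th cell $aF(Tv)$ is within $C\alpha$ of a constant vector $g_i$ with $\|g_i\|\le C$. Let $\chi_i$ be the indicator that $Tx$ lies in this cell, and let $\mathbb D$ denote the difference between the mean under the prior and the mean over the sample. For all such vectors $g_i$, expanding the square gives
\[
\Big|\mathbb D\sum_i\chi_i\|g_i-x\|^2\Big|
\le C\sum_i\big(|\mathbb D\chi_i|+\|\mathbb D(\chi_ix)\|\big)+\big|\mathbb D\|x\|^2\big| .
\]
The right-hand side does not depend on the $g_i$. Its expectation is at most $C\sum_i\sqrt{\pi_i/m}\le C\sqrt{N/m}\le C\alpha$. Thus \eqref{eq:red} yields
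\[
\E L(B_m)\le\E\,\frac1m\sum_{j=1}^ma_j^2\|F(Tv_j)-v_j\|^2+C\alpha .
\]

\emph{Step 3: the training error.} The odd map $\widehat M$ is the posterior mean at noise level $\tau$ for the prior that gives $v_j$, $j\in J$, a mass proportional to $a_j^2$. By Jensen's inequality and the optimality of the posterior mean, every odd $M$ satisfies
\[
\sum_{j=1}^ma_j^2\|F(Tv_j)-v_j\|^2
\le\sum_{j=1}^ma_j^2\,\E_\xi\|\widehat M(Tv_j+\tau\xi)-v_j\|^2
\le\sum_{j=1}^ma_j^2\,\E_\xi\|M(Tv_j+\tau\xi)-v_j\|^2 .
\]
Taking expectations proves \eqref{eq:learn1}.

\emph{Step 4.} Assume (ii). Let $M$ be the posterior mean of $v$ given $Tv+\tau\xi$, and let $e(\tau)$ be its mean squared error. Revealing $a$ can only decrease the Bayes risk, and $a\le1$. Hence
\[
\LB(\tau)\ge\E\big[a^2e(\tau/a)\big]\ge\E[a^2]\,e(\tau)=\E\|aM(Tv+\tau\xi)-x\|^2 .
\]
If $v$ is symmetric, $M$ is odd. Otherwise we use the odd map that agrees with $M$ on $\{\ip{y}{w}>0\}$. The two maps differ at $Tv+\tau\xi$ with probability at most $\tau^2\|w\|^2\le C\alpha$, and both are bounded. In either case \eqref{eq:learn2} follows.
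\end{proof}

\begin{cor}\label{cor:oracle}
Let Assumption~\ref{ass:amp} hold and let $\sigma^{1/7}\le\alpha\le\alpha_0/H(\sigma)$. Then
\begin{equation}\label{eq:oracle}
\Lsp(\sigma)\le\LB(\sigma\alpha^{-6})+C\alpha .
\end{equation}
Without Assumption~\ref{ass:amp}, the same bound holds for $\Lcvx(\sigma)$.
\end{cor}

\begin{proof}
For $m=\lceil\alpha^{-3}\cN(\sigma)\rceil$ we have $\log m\le H(\sigma)+3\log(1/\alpha)\le\alpha^{-2}$, so \eqref{eq:learn2} applies.

For a general prior, consider the signal $(x,1)\in X\oplus\R$ and the operator $T\oplus1$. This changes neither $\cN$ nor $\LB$, and Assumption~\ref{ass:amp} holds with $\nu(z,z_0)=|z_0|$ and $w=(0,1)$. Let $u\mapsto(Bu,\beta(u))$ be an operator with finitely many nonzero columns whose loss for this problem is at most the right-hand side of \eqref{eq:oracle}. For a fixed value of the additional datum $y_0=1+\sigma\xi_0$, the first component of the reconstruction is a convex method, with
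\[
f(v)=\inf\big\{\sigma^2\|u\|_{\ell^1}+\tfrac12\beta(u)^2-y_0\beta(u):\ Bu=v\big\}.
\]
Since $y_0$ is independent of $(x,y)$, some value of $y_0$ gives a loss no larger than the average.
\end{proof}

We now state the two main consequences. In both of them, Assumption~\ref{ass:amp} can be dropped if $\Lsp$ is replaced by $\Lcvx$, with the same proofs. Our estimates of \eqref{eq:I} come from pointwise bounds by measurable functions, so the measurability of $\Lsp$ and $\Lcvx$ plays no role.

\begin{thm}\label{thm:cumul}
Let Assumption~\ref{ass:amp} hold. For all $\ell\ge1$ and $0<\eta\le\frac12$,
\[
\mathcal I_{\rm sp}(\ell,\eta)\le C\,\log\frac1\eta\,\cdot\,\log\frac{\ell\,H(e^{-\ell})}{\eta}.
\]
\end{thm}

\begin{proof}
Take $\alpha=\alpha_0\eta/(\ell H(e^{-\ell}))$ and $b=\log(1/\alpha)$. The function $g(u)=\log(\LB(e^{-u})+\eta)$ is nonincreasing, and its oscillation is at most $G=\log(1+Q^2/\eta)\le C\log(1/\eta)$. The integrand in \eqref{eq:I} is also at most $G$. For $\sigma=e^{-u}$ with $7b\le u\le\ell$, Corollary~\ref{cor:oracle} bounds it by
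\[
g(u-6b)-g(u)+C\alpha/\eta .
\]
The integral of $g(u-6b)-g(u)$ over any interval is at most $6bG$. Hence $\mathcal I_{\rm sp}(\ell,\eta)\le7bG+6bG+C$.
\end{proof}

The logarithmic density of $\mathcal S\subset(0,1)$ is the limit of $\ell^{-1}\int_{\mathcal S\cap[e^{-\ell},1]}d\sigma/\sigma$ as $\ell\to\infty$. The lower density is the corresponding lower limit.

\begin{thm}\label{thm:opt}
Let Assumption~\ref{ass:amp} hold, and write $\ell=\log(1/\sigma)$.
\begin{enumerate}
\item[(a)] Suppose that $H(\sigma)=\sigma^{-o(1)}$, as is the case for every severely ill-posed problem, and that $\LB(\sigma)\sim c_0\ell^{-p}$ with $c_0>0$ and $p\ge0$. Then $\Lsp(\sigma)/\LB(\sigma)\to1$ as $\sigma\to0$. More precisely, $\E L(B_m)/\LB(\sigma)\to1$ for
\[
\alpha=\alpha_0\,\ell^{-p-1}/H(\sigma),\qquad m=\lceil\alpha^{-3}\cN(\sigma)\rceil .
\]
\item[(b)] Suppose that $H(\sigma)\le e^{o(\sqrt\ell)}$ and $\LB(\sigma)\ge e^{-o(\sqrt\ell)}$. Then $\Lsp(\sigma)/\LB(\sigma)\to1$ as $\sigma\to0$ within a set of logarithmic density one.
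\end{enumerate}
\end{thm}

\begin{proof}
(a) We have $\alpha=\sigma^{o(1)}$, so Theorem~\ref{thm:learn} applies for small $\sigma$, and $\log(1/\tau)\sim\ell$. Thus $\LB(\tau)\sim\LB(\sigma)$, while $\alpha=o(\LB(\sigma))$.

(b) Put $\eta=\min\{\frac12,\LB(e^{-\ell})\}$. For $t\ge e^{-\ell}$ we have $\eta\le\LB(t)$, and hence
\[
0\le\phi(t):=\log\Big(\frac12+\frac{\Lsp(t)}{2\LB(t)}\Big)\le\log\frac{\Lsp(t)+\eta}{\LB(t)+\eta}.
\]
By Theorem~\ref{thm:cumul}, $\int_{e^{-\ell}}^1\phi(t)\,dt/t=o(\ell)$. A bounded nonnegative function whose averages tend to zero converges to zero along a set of density one (the Koopman--von Neumann lemma). We apply this to $u\mapsto\min\{1,\phi(e^{-u})\}$.
\end{proof}

\section{On the sharpness of the estimates}\label{sec:lower}

The lower bounds require that the spectrum of $T$ have no very large gaps.

\begin{assumption}\label{ass:gaps}
The operator $T$ has infinite rank, and $\log(s_j/s_{j+1})\le C(1+|\log s_j|)^\beta$ for some $\beta\in(0,1)$ and all $j$.
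\end{assumption}

This holds if $s_j\asymp j^{-q}$ or $s_j\asymp e^{-cj^q}$, for any $q>0$. One can take $\beta=\frac12$ in the first case, and in the second case when $q\le2$.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{ass:gaps} hold.
\begin{enumerate}
\item[(a)] For all large $\ell$ and all $\eta\in[e^{-c\ell},\frac12]$ there is a prior such that
\[
\mathcal I_{\rm sp}(\ell,\eta)\ge\mathcal I_{\rm cvx}(\ell,\eta)\ge c\,\log\frac1\eta\,\cdot\,\log\frac\ell\eta .
\]
\item[(b)] If $\beta\le\frac12$, there is a prior with $\LB(\sigma)\ge\exp(-C\sqrt{\log(e/\sigma)})$ for $\sigma\le1$, such that $\Lcvx\ge(1+c)\LB$ on a set of positive lower logarithmic density.
\end{enumerate}
These priors satisfy $\|x\|\le1$, $H(\sigma)\le C\log(e/\sigma)$ for $\sigma\le1$, and Assumption~\ref{ass:amp} with $\nu$, $a_0$, $w$ depending only on $T$.
\end{thm}

So Theorem~\ref{thm:cumul} is sharp in the regime where $H(e^{-\ell})$ is at most a power of $\ell/\eta$. We do not know whether its dependence on $H$ is necessary outside this regime.

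\subsection{A lower bound for all convex regularizers}

For a method $R$ and a fixed $x\in X$, let $\varrho(x)^2=\E_\xi\|R(Tx+\sigma\xi)-x\|^2$. Any Markov step that preserves the prior and has a small drift gives a lower bound on $\varrho$.

\begin{proposition}\label{prop:coupling}
Let $x$ and $x'$ be jointly distributed, each with the law of the prior, and let $\Delta=\E[x'\mid x]-x$. If $\|T\Delta\|\le\sigma$ almost surely, then every convex method satisfies
\[
\E\|T\Delta\|^2\le2\sqrt e\ \E\big[\varrho(x)\,\|T^*T\Delta\|\big].
\]
\end{proposition}

\begin{proof}
Since $T$ is Hilbert--Schmidt, $T^*\xi\in X$ almost surely. For fixed $\xi$, define
\[
\psi(z)=\inf_{v\in X}\Big\{\tfrac12\|T(v-z)\|^2-\sigma\ip{T^*\xi}{v}+f(v)\Big\},
\qquad \hat x(z)=R(Tz+\sigma\xi),\qquad z\in X.
\]
By the Cameron--Martin theorem, the laws of $Tz+\sigma\xi$ are all equivalent. By Fubini's theorem, for almost every $\xi$ the infimum at $z=x+\lambda\Delta$ is attained at $\hat x(z)$, for almost every $x$ and $\lambda\in[0,1]$. Fix such a $\xi$.

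The function $\psi$ is convex, being the infimum in $v$ of a jointly convex function. It is bounded above on bounded sets and finite at some point. Hence it is finite, continuous and bounded on bounded sets. Wherever $\hat x(z)$ attains the infimum,
\[
\psi(z+h)\le\psi(z)+\ip{z-\hat x(z)}{T^*Th}+\tfrac12\|Th\|^2,\qquad h\in X,
\]
so the convex function $\psi$ is differentiable at $z$, with gradient $T^*T(z-\hat x(z))$. Therefore
\[
\psi(x+\Delta)-\psi(x)=\tfrac12\|T\Delta\|^2+\int_0^1\ip{x-\hat x(x+\lambda\Delta)}{T^*T\Delta}\,d\lambda .
\]
By Jensen's inequality, $\E_x\psi(x+\Delta)\le\E_{x'}\psi(x')=\E_x\psi(x)$. It follows that
\[
\tfrac12\E\|T\Delta\|^2\le\E_x\Big[\|T^*T\Delta\|\int_0^1\|\hat x(x+\lambda\Delta)-x\|\,d\lambda\Big].
\]
We now average over $\xi$. The density of the law of $T(x+\lambda\Delta)+\sigma\xi$ with respect to that of $Tx+\sigma\xi$ has second moment $\exp(\lambda^2\|T\Delta\|^2/\sigma^2)\le e$. By the Cauchy--Schwarz inequality, $\E_\xi\|\hat x(x+\lambda\Delta)-x\|\le\sqrt e\,\varrho(x)$.
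\end{proof}

\subsection{Priors with rare oscillating components}

We put most of the mass on a circle, and the rest on smaller circles that oscillate in weakly measured directions. A convex regularizer can follow one of these oscillations only at the price of a bias on the outer circle.

Let $(p_k)_{k\ge1}$ be a finite or infinite sequence of positive numbers with $\sum p_k\le\frac12$, and let $p_0=1-\sum p_k$. Put $\mu_0=\min\{1,s_3\}$. For $k\ge1$, let $\mu_k\le\mu_{k-1}/2$ be positive singular values of $T$, with singular vectors $f_k$. We assume that the numbers $\Lambda_k=p_k^{3/2}/\mu_k^2$ satisfy
\begin{equation}\label{eq:lac}
\Lambda_1\ge1,\qquad \Lambda_{k+1}\ge2\Lambda_k .
\end{equation}
Let $N_k=\lceil p_k^{1/4}/\mu_k\rceil\le2p_k^{1/4}/\mu_k$, let $r_k=\frac14+\frac1{4k}$, and let $\gamma(t)=e_2\cos t+e_3\sin t$. Define
\[
x_0(t)=\tfrac12\big(e_1+\gamma(t)\big),\qquad
x_k(t)=\tfrac12\big(e_1+r_k\gamma(t)+f_k\cos(N_kt)\big)\quad(k\ge1).
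\]
The prior is the law of $x=x_i(t)$, where $i=k$ with probability $p_k$, and $t$ is independent and uniform modulo $2\pi$.

We have $\|x\|\le1$. Assumption~\ref{ass:amp} holds because $\ip{x}{e_1}=\frac12$. Each curve $Tx_k$ has length at most $C$. At most $\log_2(1/\sigma)$ of these curves have $\mu_k>\sigma$, and the others lie within $\sigma/2$ of a fixed planar ellipse and its interior. Hence $H(\sigma)\le C\log(e/\sigma)$.

\begin{lemma}\label{lem:window}
If $k\ge1$, $p_k\le c$ and $\sigma\in W_k:=[\mu_k,\,\mu_kp_k^{-1/8}]$, then
\begin{equation}\label{eq:window}
\Lcvx(\sigma)-\LB(\sigma)\ge c\,p_k,\qquad \LB(\sigma)\le\sum_{j>k}p_j+Cp_k^{5/4}.
\end{equation}
Moreover, for every $k\ge1$ we have $\LB(\sigma)\ge c\,p_k$ whenever $\sigma\ge\mu_kp_k^{-1/4}$.
\end{lemma}

\begin{proof}
Let $E_k=\inf_R\E[\|R(y)-x\|^2\mathbf 1_{\{i>k\}}]$, the infimum being over all measurable maps. Then $E_k\le\sum_{j>k}p_j$. Put $h=\pi/N_k$.

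\emph{Step 1: $\LB(\sigma)\le E_k+Cp_k^{5/4}$.} The data determine the coordinates of $x$ along $e_2$ and $e_3$ with mean squared error at most $C\sigma^2$. The radii $1,r_1,\dots,r_{k+1}$ are at least $1/(8k^2)$ apart. By Chebyshev's inequality we can therefore identify $\min\{i,k+1\}$ with error probability at most $Ck^4\sigma^2$. The polar angle gives an estimate $\hat t$ of $t$ with mean squared error at most $C\sigma^2$, given $x$.

If the estimated index is some $j\le k$, we output $x_j(\hat t)$. Otherwise we use the map attaining $E_k$, which takes values in the unit ball. The risk of this estimator is at most
\[
E_k+C\sigma^2\Big(k^4+\sum_{j=1}^kp_jN_j^2\Big)\le E_k+C\sigma^2\Lambda_k\le E_k+Cp_k^{5/4}.
\]
Here we used $p_jN_j^2\le4\Lambda_j$, condition \eqref{eq:lac}, and $\sigma\in W_k$.

\emph{Step 2: $\Lcvx(\sigma)\ge E_k+c\,p_k$.} Define $\lambda\in(0,1)$ by
\begin{equation}\label{eq:lambda}
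(1-\lambda)\,r_k(1-\cos h)=\lambda(1-r_k).
\end{equation}
Since $r_k\le\frac12$, we have $\lambda\le h^2/2$. We construct $x'$ as follows.
\begin{itemize}
\item From $x_k(t)$, move to each of $x_k(t\pm h)$ with probability $(1-\lambda)/2$, and to $x_0(t)$ with probability $\lambda$.
\item From $x_0(t)$, move to $x_k(t)$ with probability $\lambda p_k/p_0$.
\item In all other cases, $x'=x$.
\end{itemize}
Then $x'$ has the same law as $x$, and $\Delta=0$ unless $i\in\{0,k\}$. On $\{i=k\}$ the radial drift vanishes by \eqref{eq:lambda}, and
\[
\Delta=-(1-\lambda/2)\cos(N_kt)\,f_k .
\]
On $\{i=0\}$ we have $\|\Delta\|\le p_kh^2\le\pi^2\sqrt{p_k}\,\mu_k^2$. For small $p_k$ it follows that $\|T\Delta\|\le\mu_k\le\sigma$, and
\[
\E\|T\Delta\|^2\ge p_k\mu_k^2/8,\qquad \E\|T^*T\Delta\|^2\le Cp_k\mu_k^4 .
\]
By Proposition~\ref{prop:coupling} and the Cauchy--Schwarz inequality, every convex method satisfies $\E[\varrho(x)^2\mathbf 1_{\{i\in\{0,k\}\}}]\ge c\,p_k$. The event $\{i>k\}$ contributes at least $E_k$ in addition. For small $p_k$, Steps 1 and 2 give \eqref{eq:window}.

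\emph{Step 3.} If $\sigma\ge\mu_kp_k^{-1/4}$, then $\|Tx_k(t)-Tx_k(t+h)\|\le C\sigma$, so the two corresponding laws of $y$ have a common part of mass at least $c$. Every method therefore satisfies
\[
\varrho(x_k(t))^2+\varrho(x_k(t+h))^2\ge c\|x_k(t)-x_k(t+h)\|^2\ge c\cos^2(N_kt).
\]
Averaging over $t$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Put $b=2\log(\ell/\eta)$ and $K=\lfloor c_1\ell/(b+\ell^\beta)\rfloor$. For $k=1,\dots,K$, let $\mu_k$ be the largest singular value not exceeding $e^{-b}\mu_{k-1}$. By Assumption~\ref{ass:gaps}, each step increases $\log(1/\mu_k)$ by at most $b+C\ell^\beta$, as long as $e^{-b}\mu_{k-1}\ge e^{-\ell}$. Hence $\mu_K\ge e^{-\ell}$ if $c_1$ is small and $\ell$ is large.

If $\ell$ is large and $\eta\ge e^{-c\ell}$ with $c$ small, then $K$ exceeds any prescribed constant. We also have
\begin{equation}\label{eq:K}
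\log(K/\eta)\ge c\log(\ell/\eta).
\end{equation}
Indeed, this is clear if $\eta\le1/\ell$, and otherwise $K\ge c\,\ell^{1-\beta}$.

Set
\[
\vartheta=\frac{\log(1/\eta)}{2K},\qquad q_k=\sqrt\eta\,e^{-k\vartheta}\in[\eta,\sqrt\eta\,],\qquad p_k=\tfrac12(q_{k-1}-q_k).
\]
Then $\sum p_k\le\frac12$ and $\frac12\eta\vartheta\le p_k\le\frac12\sqrt\eta\,\vartheta$, so that $e^{-b}\le p_k\le\eta^{1/4}/K$. The lower bound implies \eqref{eq:lac}, and shows that the intervals $W_k$ are disjoint subsets of $[e^{-\ell},1]$. The upper bound shows that \eqref{eq:window} applies, and that
\[
\int_{W_k}\frac{d\sigma}\sigma=\frac18\log\frac1{p_k}\ge\frac1{32}\log\frac K\eta .
\]
Since $K\ge4$, we have $p_k^{5/4}\le\eta^{1/8}q_{k-1}\le q_k$. Thus $\LB+\eta\le Cq_k$ on $W_k$. There the integrand of $\mathcal I_{\rm cvx}$ is at least
\[
\log\big(1+2c\,p_k/q_k\big)=\log\big(1-c+c\,e^{\vartheta}\big)\ge c\,\vartheta
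\]
for some $c\in(0,1)$, by the concavity of the logarithm. Elsewhere the integrand is nonnegative. Summing over the $K$ intervals and using \eqref{eq:K} gives the claim.

(b) Take $p_k=2^{-k-1}$ for all $k\ge1$, and let $\mu_k$ be the largest singular value not exceeding $2^{-k-1}\mu_{k-1}$. Then \eqref{eq:lac} holds. The numbers $u_k=\log(1/\mu_k)$ satisfy $ck\le u_k-u_{k-1}\le C(k+\sqrt{u_{k-1}})$, so $u_k\asymp k^2$. The intervals $W_k$ are disjoint and have logarithmic length of order $k$. Their union therefore has positive lower logarithmic density. For large $k$, \eqref{eq:window} gives $\LB\le Cp_k$ on $W_k$, and hence $\Lcvx\ge(1+c)\LB$ there.

Finally, given $\sigma\le1$, there is $k\le C\sqrt{\log(e/\sigma)}$ with $\sigma\ge\mu_{k-1}\ge\mu_kp_k^{-1/4}$. The last claim of Lemma~\ref{lem:window} gives $\LB(\sigma)\ge c\,2^{-k}$.
\end{proof}

The exceptional set in Theorem~\ref{thm:opt}(b) cannot be removed. Indeed, with $p_k=2^{-k-1}$ and $\mu_k\le e^{-2^k}\mu_{k-1}$, the same argument gives $\LB(\sigma)\ge c/\log(e/\sigma)$ and $\Lcvx\ge(1+c)\LB$ on $W_k$ for all large $k$.

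The threshold can also be expressed through the operator. Say that a prior has \emph{finite smoothness} if $\LB(\sigma)\ge d(\sigma)^{-p}$ for some $p$ and all small $\sigma$. If $\log(1/s_j)/(\log j)^2\to\infty$, then $d(\sigma)=\exp(o(\sqrt{\log(1/\sigma)}))$. By \eqref{eq:entropy}, the conclusion of Theorem~\ref{thm:opt}(b) then holds for every prior of finite smoothness that satisfies Assumption~\ref{ass:amp}. If instead this ratio is bounded, and Assumption~\ref{ass:gaps} holds with $\beta\le\frac12$, then the prior of Theorem~\ref{thm:lower}(b) has finite smoothness and the conclusion fails.

\subsection{The size of the sample and of the operator}

\begin{proposition}\label{prop:size}
Suppose that $\log(1/s_j)\sim c_0j^q$ with $c_0,q>0$. Write $\ell=\log(1/\sigma)$ and
\[
V=\sum_{s_j>\sigma}\log(s_j/\sigma)\asymp\ell^{1+1/q}.
\]
\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:opt}(a), both $m$ and the rank of $B_m$ are at most $e^{(1+o(1))V}$.
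\item[(b)] Fix $k\ge0$. For small $\sigma$ there are a number $n\ge e^{(1-o(1))V}$ and a finite family of priors satisfying Assumption~\ref{ass:amp} and $\LB(\ell^k\sigma)\le\sigma$, with the following properties. For each of these priors, every $B$ of rank at most $n/2$ has $L(B)\ge\frac18$. Every method learned from at most $n/2$ training pairs, convex or not, has expected loss at least $c$ for one of these priors.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $d=d(\sigma)\asymp\ell^{1/q}$. A grid of mesh $\sigma/\sqrt d$ in the first $d$ singular coordinates of $Tx$ shows that $\log\cN(\sigma)\le V+O(d\log d)=(1+o(1))V$. Moreover $\log(1/\alpha)=O(\log\ell)$, and $B_m$ has rank at most $2m$.

(b) Let now $d=\#\{j:s_j>\sigma\}$. Let $\Gamma$ be the set of vectors $g=\sum_{j=2}^dg_je_j$ with $g_j\in(\ell^{k+1}\sigma/s_j)\mathbb Z$ and $|g_j|\le d^{-1/2}$. Its cardinality $n$ satisfies $\log n\ge V-O(\ell+d\log\ell)$. Assign to the points $g\in\Gamma$ distinct vectors $f_g$ among $e_{d+1},e_{d+2},\dots$ For each choice of signs $\omega_g$, take the uniform prior on the points $\frac12(e_1+g+\omega_gf_g)$.

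At noise level $\ell^k\sigma$, rounding identifies $g$ except with probability $2de^{-\ell^2/32}$. This proves the bound on $\LB$. Projecting onto the span of the $f_g$ shows that the mean squared distance from $x$ to a subspace of dimension at most $n/2$ is at least $\frac18$. This proves the claim on the rank.

Finally, let the signs be independent and uniform. With probability at least $\frac12$, the test point $g$ does not occur in the training set, which is then independent of $\omega_g$. The two values of $\omega_g$ give signals at distance $1$ whose images under $T$ are at distance at most $\sigma$. As in Step 3 of Lemma~\ref{lem:window}, the loss averaged over the signs is at least $c$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Gaussian deblurring of edges and texture}

Let $X=Y$ be the space $L^2$ of the circle, with normalized measure, and let $T$ multiply the Fourier modes of frequency $n$ by $e^{-n^2}$. Assumption~\ref{ass:model} holds with $\Sigma$ the multiplier $(1+n^2)^{-1}$ and $A=\Sigma^{1/2}T$. Consider
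\[
x(u)=1+\operatorname{sign}\cos(u-t)+\sum_{n=2,4,6,\dots}\omega_n\,n^{-2}\sqrt2\cos(nu),
\]
where $t$ is uniform and the $\omega_n$ are uniform signs, all independent. The mean of $x$ is $1$, so Assumption~\ref{ass:amp} holds. Write $\ell=\log(1/\sigma)$.

The square wave occupies the odd frequencies, and the texture the even ones. The first frequency determines $t$ up to $O(\sigma)$, so the square wave contributes $O(\sigma)$ to the Bayes risk. The $n$th coefficient of the texture contributes at most $\sigma^2e^{2n^2}$, which is negligible for $n\le\sqrt\ell-1$. It always contributes at most $n^{-4}$, and it contributes $(1-o(1))n^{-4}$ uniformly for $n\ge\sqrt\ell$. Theorem~\ref{thm:opt}(a) therefore gives
\[
\Lsp(\sigma)\sim\LB(\sigma)\sim\tfrac16\,\ell^{-3/2}.
\]
The Fourier coefficients of the square wave are uncorrelated, with variances of order $n^{-2}$. Hence the best affine estimator has risk of order $\ell^{-1/2}$. Optimal Tikhonov regularization is worse than optimal $\ell^1$ regularization by a factor of order at least $\log(1/\sigma)$.

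\subsection{Sparse vectors from few measurements}

Let $X=\R^n$, and let $T$ be injective on the $k$-sparse vectors, as is a generic matrix with $2k$ rows. Let $x$ have any law on the $k$-sparse vectors with $\frac12\le\|x\|\le1$. Assumption~\ref{ass:amp}(i) holds with $\nu=\|\cdot\|/\|T\|$. Least squares over the $k$-sparse vectors shows that the infimum in \eqref{eq:learn1} is $O(\tau^2)$. Taking $\alpha=\sigma^{1/7}$ and $m=\lceil\alpha^{-3}\cN(\sigma)\rceil$, we find that $\E L(B_m)\to0$.

By contrast, recovering all $k$-sparse vectors by $\ell^1$ minimization in the canonical basis requires a number of measurements of order $k\log(n/k)$ \cite{foucart}. Even for exactly sparse signals, a good synthesis operator may thus be far from the sparsifying basis. This is a strong form of the dependence of $B^\star$ on $A$ noted in \cite[Appendix B]{source}.

\appendix
\section{Finite basis injectivity}\label{app:FBI}

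The operator $AB$ is finite basis injective if the images of the columns of $B$ under $T$ are linearly independent. In that case the minimizer in \eqref{eq:lasso} exists and is unique \cite{source}.

\begin{lemma}
Let $T$ have infinite rank, let $B$ have finitely many nonzero columns, and let $\eta>0$. There is a bounded $B'\colon\ell^2\to X$ such that $AB'$ is finite basis injective and $L(B')\le L(B)+\eta$.
\end{lemma}

\begin{proof}
Let $b_1,\dots,b_N$ be the nonzero columns. Choose $g_1,\dots,g_N$ whose images under $T$ are linearly independent modulo $\operatorname{span}\{Tb_i\}$, and let $B^{(n)}$ have the columns $b_i+g_i/n$. Their images are linearly independent and lie in a fixed finite-dimensional space, with orthogonal projection $\Pi$. The minimizers for $B^{(n)}$ satisfy $\sigma^2\|u\|_{\ell^1}\le\frac12\|\Pi y\|^2$, and their cluster points as $n\to\infty$ are minimizers for $B$. By the reverse Fatou lemma, $\limsup_nL(B^{(n)})\le L(B)$.

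Fix a large $n$. Append columns $b_j$, $j>N$, whose images are nonzero, mutually orthogonal, and orthogonal to the range of $\Pi$. The minimization then decouples. The $j$th new column adds to the reconstruction the vector $b_j/\|Tb_j\|$, multiplied by the soft thresholding of $\ip{y}{Tb_j}/\|Tb_j\|$ at level $\sigma^2/\|Tb_j\|$. This term tends to zero in mean square when $b_j$ is scaled to zero. It suffices to scale the new columns so that $\sum\|b_j\|^2<\infty$ and the sum of the $L^2$ norms of these terms is small enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem{source} G.~S. Alberti, E.~De Vito, T.~Helin, M.~Lassas, L.~Ratti, and M.~Santacesaria, \emph{Learning sparsity-promoting regularizers for linear inverse problems}, arXiv:2412.16031.

\bibitem{tikhonov} G.~S. Alberti, E.~De Vito, M.~Lassas, L.~Ratti, and M.~Santacesaria, \emph{Learning the optimal Tikhonov regularizer for inverse problems}, Adv. Neural Inf. Process. Syst., 34 (2021).

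\bibitem{baes} M.~Baes, M.~Diehl, and I.~Necoara, \emph{Every continuous nonlinear control system can be obtained by parametric convex programming}, IEEE Trans. Automat. Control, 53 (2008).

\bibitem{bubba} T.~A. Bubba, G.~Kutyniok, M.~Lassas, M.~M\"arz, W.~Samek, S.~Siltanen, and V.~Srinivasan, \emph{Learning the invisible: a hybrid deep learning-shearlet framework for limited angle computed tomography}, Inverse Problems, 35 (2019).

\bibitem{butucea} C.~Butucea and A.~B. Tsybakov, \emph{Sharp optimality in density deconvolution with dominating bias.~I}, Theory Probab. Appl., 52 (2008).

\bibitem{celentano} M.~Celentano and A.~Montanari, \emph{Fundamental barriers to high-dimensional regression with convex penalties}, Ann. Statist., 50 (2022).

\bibitem{foucart} S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich, \emph{The Gelfand widths of $\ell_p$-balls for $0<p\le1$}, J. Complexity, 26 (2010).

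\bibitem{gribonval} R.~Gribonval, \emph{Should penalized least squares regression be interpreted as maximum a posteriori estimation?}, IEEE Trans. Signal Process., 59 (2011).

\bibitem{machart} R.~Gribonval and P.~Machart, \emph{Reconciling ``priors'' \& ``priors'' without prejudice?}, Adv. Neural Inf. Process. Syst., 26 (2013).

\bibitem{leong} O.~Leong, E.~O'Reilly, Y.~S. Soh, and V.~Chandrasekaran, \emph{Optimal regularization for a data source}, arXiv:2212.13597.

\bibitem{liu} K.~Liu, \emph{Can one regularizer reproduce posterior means at two noise levels?}, arXiv:2609.13926.

\bibitem{metya} N.~Metya, O.~Leong, and Y.~S. Soh, \emph{Gradient flows over convex bodies for learning optimal regularizers}, arXiv:2611.16142.

\bibitem{mukherjee} S.~Mukherjee, S.~Dittmer, Z.~Shumaylov, S.~Lunz, O.~\"Oktem, and C.-B. Sch\"onlieb, \emph{Learned convex regularizers for inverse problems}, arXiv:2008.02839.

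\bibitem{pensky} M.~Pensky, \emph{Solution of linear ill-posed problems using overcomplete dictionaries}, arXiv:1408.3386.

\bibitem{rastogi} A.~Rastogi, T.~A. Bubba, T.~Helin, and L.~Ratti, \emph{Statistical inverse learning and $\ell^1$-regularization}, arXiv:2607.07468.

\bibitem{ratti} L.~Ratti, \emph{Learned reconstruction methods for inverse problems: sample error estimates}, arXiv:2312.14078.

\bibitem{schwab} J.~Schwab, S.~Antholzer, and M.~Haltmeier, \emph{Deep null space learning for inverse problems: convergence analysis and rates}, Inverse Problems, 35 (2019).

\bibitem{tan} B.~Tan, A.~Yang, and C.~Rush, \emph{Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs}, arXiv:2608.07432.

\bibitem{traonmilin} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter, \emph{A theory of optimal convex regularization for low-dimensional recovery}, arXiv:2112.03540.

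\bibitem{wright} J.~Wright, A.~Y. Yang, A.~Ganesh, S.~S. Sastry, and Y.~Ma, \emph{Robust face recognition via sparse representation}, IEEE Trans. Pattern Anal. Mach. Intell., 31 (2009).

\end{thebibliography}
\end{document}
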